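# Goal-Oriented Reinforcement Learning with Few Interruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret algorithms for the stochastic shortest path (SSP) problem abandon policies in the middle of an episode, because a policy may never reach the goal. We ask how many such *interruptions* are needed. The learner runs stationary randomized policies in an unknown SSP with $S$ states, $A$ actions and SSP-diameter $D$, and may interrupt them $m$ times. For fixed $S,A,m$ with $A\ge 2+\lceil (m+1)/(S-1)\rceil$, we prove that the minimax expected time to reach the goal is
$$D^{\,1+(S-1)/(m+1)}$$
up to a factor $O(\log D)$. We also prove that time polynomial in $S,A,D$ is achievable if and only if $m=\Omega(S)$. Finally, for every $m$, we obtain the minimax leading term of the regret over $K$ episodes with $m$ interruptions in total. Our algorithm maintains a growing flow, which it extends across the cuts where the interrupted policy got stuck.

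## 1. Introduction

We study an agent that must reach a goal in an unknown Markov decision process (MDP). An SSP episode ends only at the goal, so the agent cannot wait for a bad policy to finish. UC-SSP (Tarbouriech et al., 2020) therefore stops a policy that has run for too long and computes another. Unlike an update between episodes, such an interruption requires reprogramming the agent during its task. We ask what can be achieved with a fixed budget of interruptions.

Earlier work falls into two groups. The first minimizes SSP regret and treats interruptions as free. The analysis of UC-SSP allows order $\sqrt K$ of them. Rosenberg et al. (2020) interrupt at poorly sampled pairs or when a visit count doubles. EB-SSP (Tarbouriech et al., 2021) attains the minimax rate with $O(SA\log T)$ interruptions in $T$ steps, and count doubling is also used by Xu et al. (2026).

The second group limits policy updates in finite-horizon MDPs (Bai et al., 2019; Qiao et al., 2022). The closest results are those of Huang et al. (2022) and Zhang et al. (2022). They show that randomized policies need roughly one update per layer, and they match this by exploring layer by layer.

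That method does not extend to SSP, for three reasons: **1)** there are no layers, and no reset before the goal; **2)** all information in the first episode comes from one trajectory, which may be trapped far from the unexplored states; **3)** a stationary policy cannot remember which target it is heading for, so routes to different targets interfere.

We give each state-action pair a weight that only increases. The visit counts of a failed attempt locate the cuts that held the agent back, and a convex program sends new flow across them. We show that this raises the weights of the unknown fastest policy.

Several ingredients are borrowed. Redirecting rare transitions to an extra sink comes from Qiao et al. (2022) and Zhang et al. (2022), and the latter also use optimal design over occupation measures. Measuring progress by the log-weights of an optimal solution follows Alon et al. (2006). Our bonus and quasi-optimism argument follow Lee and Oh (2025), with variance bounds in the style of Tarbouriech et al. (2021).

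Our contributions are as follows. **1)** We determine the exponent of $D$ in the minimax time to reach the goal with $m$ interruptions (Sect. 3). **2)** We show that $\Theta(S)$ interruptions are necessary and sufficient for polynomial time (Sect. 3). **3)** We obtain minimax regret, up to a polynomial additive term, with $O(S)$ interruptions instead of $O(SA\log T)$, and we quantify the price of smaller budgets (Sect. 4).

## 2. Stochastic Shortest Path with Interruptions

An SSP has a set $\mathcal S$ of $S\ge2$ states, a goal $g\notin\mathcal S$, $A\ge2$ actions, a starting state $s_0$, known costs $c(s,a)$ and an unknown kernel $p$.

**Assumption 1.** The costs lie in $[c_{\min},1]$, with $c_{\min}>0$.

**Assumption 2.** The SSP-diameter, i.e., the maximum over states of the least expected time to reach $g$, is at most a known number $D$.

There is a deterministic stationary policy $\pi^\dagger$ whose expected hitting times are all at most $D$. The optimal value $V^\star\le D$ solves the Bellman equation (Bertsekas and Tsitsiklis, 1991).

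In an absorbing chain with at most $S$ transient states, mean exit times and exit probabilities are ratios of polynomials in the off-diagonal entries. These polynomials have nonnegative coefficients and degree at most $S$ (Pitman and Tang, 2018, Eq. 1.8–1.9). Uniformization gives the following consequence.

**Proposition 1.** If every rate of such a continuous-time chain changes by a factor in $[1/\theta,\theta]$, then its mean exit times and exit probabilities change by a factor in $[\theta^{-2S},\theta^{2S}]$.

**Learning problem.** At the start of each episode, the learner chooses a stationary policy $\pi(a|s)$, from which actions are drawn afresh at every step. It may replace this policy after any step, using its whole history and private randomness. A replacement within an episode is an *interruption*, and at most $m$ are allowed over all episodes. An *attempt* is the run of one policy until the goal or an interruption.

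The regret $\Delta_K$ is the total cost of $K$ episodes minus $KV^\star(s_0)$. We write $\mathsf T_m$ for the minimax expected length of the first episode under Asm. 2, and set
$$\alpha:=\frac{S-1}{m+1}.$$

## 3. Uniform-cost SSP: Reaching the Goal Once

We begin with $K=1$ and unit costs. This is the task of the second phase of UC-SSP.

### 3.1 The Flow-SSP Algorithm

Given a confidence parameter $L\ge1$ and a bound $J$ on the number of updates, set
$$\epsilon=\frac1{8S},\qquad \theta=\frac{1+\epsilon}{1-\epsilon},\qquad \kappa=\lceil L/\epsilon^2\rceil,\qquad W=9JS^2AD,$$
$$\Lambda=\min\{4^SW^\alpha,\;W^{4S/(m+1)}\},\qquad H=\lceil 18\kappa S^3AW\Lambda\rceil .$$
Note that $\theta^{2S}\le2$ and $\theta^{3S}\le3$.

**The model.** An *edge* is a triple $e=(s,a,s')$ with $s'\ne s$, and $p_e=p(s'|s,a)$. There are $S^2A$ edges. Let $N(s,a)$ be the visit count. An edge is *revealed* once it has been traversed $\kappa$ times, and is *hidden* before that. The *model* is a continuous-time MDP with two sinks, $g$ and $\partial$.

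- A revealed edge leads to $s'$ at rate $q_e=\kappa/n_e$, where $n_e$ is the value of $N(s,a)$ when it was revealed.
- A hidden edge leads to $\partial$ at rate $q_e=2\kappa/\max\{N(s,a),\kappa\}$.

**Flows.** For $U\subseteq\mathcal S$, let $\mathrm{Out}(U)$ and $\mathrm{In}(U)$ be the edges that leave and enter $U$ in the model. For $\mu:\mathcal S\times\mathcal A\to\mathbb R_+$, write $\mu_e=\mu(s,a)$ and
$$\operatorname{div}\mu(U)=\sum_{e\in \mathrm{Out}(U)}\mu_eq_e-\sum_{e\in \mathrm{In}(U)}\mu_eq_e .$$
This quantity is additive over the states of $U$.

Flow-SSP starts from $\mu\equiv1$, for which $\operatorname{div}\mu(s)=2SA$ at every state. It plays $\pi_\mu(a|s)\propto\mu(s,a)$. After $H$ steps without reaching $g$, the attempt *times out*. If an interruption remains, the algorithm *refreshes* $\mu$ and starts a new attempt. Otherwise it keeps its policy.

**The refresh.** Recompute the model and the residual $r(s)=2SA-\operatorname{div}\mu(s)$. Let $\nu(s)$ count the steps taken from $s$ in the failed attempt, and put
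$$\rho(s)=\nu(s)\Big/\sum\nolimits_a\mu(s,a).$$
Let $\rho_1>\dots>\rho_n$ be the distinct values of $\rho$ above $\rho_{n+1}:=2\kappa S$. Define
$$U_i=\{\rho\ge\rho_i\},\qquad \ell_i=\theta^3\rho_{i+1},\qquad d_i=\log(\rho_i/\ell_i),\qquad \omega_i=\min\{d_i,1\}.$$
From now on, $i$ ranges only over indices with $d_i>0$. Set
$$w(s,a)=\sum_i\frac{\omega_i}{r(U_i)}\sum_{e=(s,a,\cdot)\in \mathrm{Out}(U_i)}\mu_eq_e\Big(\frac{\rho(s)}{\ell_i}-1\Big).$$
Replace $\mu$ by $\mu+\phi$, where $\phi$ solves
$$\max\ \sum_{s,a}w(s,a)\log\phi(s,a)\quad\text{s.t.}\quad \phi\ge0,\quad \operatorname{div}\phi=r,\quad \|\phi\|_1\le4S^2AD. \tag{1}$$
The objective omits pairs where $w=0$ or where every feasible $\phi$ vanishes. The update restores $\operatorname{div}\mu=2SA$. If a step of our algorithms is undefined, which happens only outside the good events below, they play uniformly from then on.

### 3.2 Analysis of Flow-SSP

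**Theorem 1.** Take $J=m+1$ and $L=\log(6(m+1)S^2A/\delta)$. With probability at least $1-\delta$, Flow-SSP reaches the goal within $(m+1)H$ steps. Moreover,
$$\mathsf T_m=O\Big((m+1)S^6A\,W\log W\cdot\min\{4^SW^\alpha,\;W^{4S/(m+1)}\}\Big).$$

**Theorem 2.** Let $D\ge S$. Then $\mathsf T_m\ge D$, and:

(a) if $A\ge2+\lceil1/\alpha\rceil$, then $\displaystyle\mathsf T_m\ge \frac{(D/S)^{1+\alpha}}{8(m+1)A^{2S+m}}$;

(b) for every $A\ge2$, $\displaystyle\mathsf T_m\ge\frac1{2S}(D/S)^{\frac{S}{4(m+1)}-2}$.

Since $\mathsf T_m$ is non-increasing in $m$, the two theorems give the following.

**Corollary 1.** For fixed $S,A,m$ with $A\ge2+\lceil1/\alpha\rceil$,
$$\Omega(D^{1+\alpha})\le\mathsf T_m\le O(D^{1+\alpha}\log D).$$
For all $S,A,m$ and $D\ge(SA)^2$, with universal constants,
$$\log\mathsf T_m=\Theta\Big(\Big(1+\frac S{m+1}\Big)\log D\Big).$$

**Dependency on $m$.** An informed agent needs time $D$. Without interruptions, learning multiplies this by $D^{S-1}$. With $m$ interruptions, the overhead drops to its $(m+1)$-th root. Three actions suffice for this law whenever $m\le S-2$.

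**Dependency on $S$ and $A$.** Polynomial time is possible exactly when $m=\Omega(S)$. This threshold depends on neither $A$ nor $D$.

**Timing.** Flow-SSP interrupts at fixed times, whereas Thm. 2 allows arbitrary stopping rules. A data-dependent pivot horizon therefore cannot improve the worst-case exponent.

### 3.3 Proof of Thm. 1

Let $\mathcal E$ be the event that
$$|X-\bar X|\le\epsilon(\bar X+\kappa) \tag{2}$$
holds at all times for the following counts $X$:

- all traversals of $e$, with $\bar X=N(s,a)p_e$;
- traversals of $e$ in the current attempt, with $\bar X=\nu(s)\pi(a|s)p_e$;
- uses of $(s,a)$ in the current attempt, with $\bar X=\nu(s)\pi(a|s)$.

Call a kernel $\tilde p$ *compatible* with the model if $\tilde p_e/q_e\in[1/\theta,\theta]$ on revealed edges and $\tilde p_e\le q_e$ on hidden ones.

**Lemma 1.**

(a) $\mathbb P(\mathcal E)\ge1-6(K+m)S^2Ae^{-L}$. On $\mathcal E$, the kernel $p$ is always compatible.

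(b) A stationary policy with expected hitting times at most $T$ under a compatible kernel has mean absorption times at most $2T$ in the model.

(c) At each refresh, $r\ge0$. On $\mathcal E$, the occupation measure $\phi^\dagger$ of $\pi^\dagger$ in the model, started from mass $r$, is feasible in (1).

(d) If $\operatorname{div}\mu=2SA$, the mean absorption times of $\pi_\mu$ in the model are at most $\|\mu\|_1$.

For use in Sect. 4, we allow the policy to differ from $\pi_\mu$ on a set $G$. In that case we put $\rho=0$ on $G$ and count only steps outside $G$ towards the time-out. An attempt is *regular* if it leaves $G$ at most $\kappa$ times. In this section $G=\emptyset$.

**Cuts.** The trajectory enters and leaves each set equally often, up to one crossing. A sharp drop of $\rho$ is therefore possible only if residual mass lies above it.

**Lemma 2.** On $\mathcal E$, after a regular attempt times out,
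$$0<\sum_{e=(s,a,s')\in \mathrm{Out}(U_i)}\mu_eq_e\Big(\frac{\rho(s)}{\ell_i}-1\Big)\le r(U_i)\qquad\text{for every }i.$$

**Progress.** Define $\Phi=\sum_s\log\mu(s,\pi^\dagger(s))$. The flow $\phi^\dagger$ carries the residual across every cut, and this forces (1) to increase $\Phi$.

**Lemma 3.** In the setting of Lem. 2, let $Y=\log\frac{H}{6\kappa S\|\mu\|_1}$. The refresh increases $\Phi$ by at least $\max\{Y/4,\;Y-S\log4\}$.

In the next lemma, an $(m+1)$-th time-out is followed by a virtual refresh, used only in the analysis.

**Lemma 4.** Suppose that $\mathcal E$ holds, that all attempts are regular and that $\|\mu\|_1\le W$ throughout. Suppose also that $\|\mu\|_1\le2S^2Ae^\Phi$ at the first time-out. Then at most $m$ attempts time out.

*Proof.* Suppose there are $m+1$ time-outs. Each has $Y\ge\log(3S^2AW\Lambda/\|\mu\|_1)>\log\Lambda$. The first also has $\Phi+Y>\log\Lambda+\log W$.

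If $\Lambda=4^SW^\alpha$, Lem. 3 gives a final potential above $\log W+(m+1)\alpha\log W=S\log W$. Otherwise it gives a final potential above $\frac{m+1}4\log\Lambda=S\log W$. Both contradict $\|\mu\|_1\le W$. ∎

In Flow-SSP, $\|\mu\|_1\le SA+4JS^2AD\le W$, and $\|\mu\|_1=SA$ at the first time-out. This proves the first claim of Thm. 1.

For the second claim, note that every nonempty $U\subseteq\mathcal S$ contains a state from which $\pi^\dagger$ leaves $U$ with probability at least $1/D$. We can thus order the states so that $\pi^\dagger$ moves from each one to $g$ or an earlier state with probability at least $1/D$. Our policies give each action probability at least $1/W$, so their expected hitting times are at most $S(DW)^S$. The expected episode length is then at most $(m+1)H+\delta S(DW)^S$. Take $\delta=(DW)^{-S}$. ∎

## 4. General SSP

We now consider $K$ episodes and general costs. Let $B\in[1,D]$ be a known bound on $\|V^\star\|_\infty$; the choice $B=D$ is always valid. A single stationary policy must now explore optimistically and also make progress if it times out.

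### 4.1 The UC-Flow Algorithm

For a large universal constant $C_0$ and a small one $\lambda_0\le1/5$, set
$$L=C_0\Big[\log\frac K{c_{\min}\delta}+\Big(1+\frac S{m+1}\Big)\log\big(SA(m+1)D\big)\Big],$$
$$J=m+1+2SA\lceil L\rceil,\qquad \lambda=\min\{\lambda_0,L\sqrt{SA/K}\},\qquad \beta=2BL/\lambda .$$
The other parameters are as in Sect. 3.1. An *epoch* is a period between refreshes. Below, $N$ and the empirical kernel $\hat p$ are frozen at the start of the epoch, and $N^+=\max\{N,1\}$.

**Refreshes.** Time-outs are handled as before. We also refresh between episodes whenever some pair has been used at least $N^+(s,a)$ times in the epoch. Such a refresh solves (1) with $w\equiv1$ and with the mass cap replaced by $2h_0$, where $h_0$ is the least mass of a flow with divergence $r$.

**Optimistic policies.** In each epoch, let $V$ be the limit of value iteration from $0$, with $V(g)=0$, for
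$$\mathcal LV(s)=\min_a\Big\{c(s,a)+\max\Big(\hat p_{s,a}V-\frac{\beta}{N^+(s,a)},\ \min_{\tilde p\text{ compatible}}\tilde p_{s,a}V\Big)\Big\}.$$
Let $\tilde\pi$ be the greedy policy.

**Blending.** Throughout the epoch, UC-Flow plays the policy $\pi$ of the next lemma, which is constructed in App. D. Put $\gamma=1/(S+1)$.

**Lemma 5.** Suppose that $\pi_\mu$ and $\tilde\pi$ have mean absorption times at most $W$ and $\tilde T\ge1$ in the model. There are sets $R\subseteq G\subseteq\mathcal S$ and a stationary policy $\pi$, equal to $\tilde\pi$ on $R$ and to $\pi_\mu$ outside $G$, such that in the model:

(a) from each state of $G$, $\pi$ leaves $G$ in mean time $O(S^3W\tilde T)$, and does so by entering $g$ with probability at least $\gamma/4$;

(b) from each state of $\mathcal S\setminus R$, $\pi$ is absorbed at $\partial$ with probability at least $\gamma/2$.

Property (a) makes $G$ safe. Property (b) ensures that departures from $\tilde\pi$ still gather new information, so that they are rare.

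### 4.2 Regret Analysis of UC-Flow

**Theorem 3.** UC-Flow makes at most $m$ interruptions. With probability at least $1-\delta$,
$$\Delta_K\le O\big(BL\sqrt{SAK}\big)+\mathrm{poly}(S,A,m,L)\Big(D\Lambda+\frac{DB}{c_{\min}}\Big).$$

**Dependency on $K$.** Once $K\ge H$, we have $L=O(\log(K/(c_{\min}\delta)))$. For every budget, the leading term thus matches the lower bound $\Omega(B\sqrt{SAK})$ up to a logarithm. Rosenberg et al. (2020) prove that bound for unit costs, $A\ge16$, $B\ge2$ and $K\ge SA$.

**Dependency on $m$.** With $m=4S$, the additive term is $\tilde O(\mathrm{poly}(S,A)D^2/c_{\min})$. With unit costs and fixed $S$, $A\ge16$ and $m\le S-2$, the bound becomes $\tilde O(D\sqrt K+D^{1+\alpha})$. Both terms are also lower bounds on the worst-case expected regret. Indeed, that regret is at least $\mathsf T_m-D$, since no episode has negative expected regret.

### 4.3 Proof of Thm. 3

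We analyze the first $\bar T=\lfloor e^{L/2}\rfloor$ steps. An epoch is *fresh* up to and including the step at which some pair is used for the $N^+(s,a)$-th time in it. A step is *clean* if its epoch is fresh and its episode began in that epoch and has so far stayed in $R$. Let $n_d$ count the episodes that contain a non-clean step or are cut off at $\bar T$.

For large $C_0$, the event $\mathcal E$ and the following two lemmas hold jointly with probability at least $1-\delta$.

**Lemma 6.** In every epoch, $V$ exists and Lem. 5 applies with $\tilde T=4B/c_{\min}$. The total cost of clean steps is at most
$$KV^\star(s_0)+O\big(B(L\sqrt{SAK}+S^2AL^2+n_d)\big).$$

**Lemma 7.** Every attempt is regular and spends $O(\kappa S^4W\tilde T)$ steps in $G$. Moreover, $n_d=O(J\kappa S^3AL)$.

**Bound on time-outs.** Each pair triggers at most $1+\log_2\bar T\le2L$ refreshes. There are thus at most $J$ refreshes, counting the virtual one. Each adds mass at most $8S^2AD$, so $\|\mu\|_1\le W$.

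Consider a refresh between episodes with $r\ne0$ (otherwise $\phi=0$). Mix $\phi^\dagger$, with weight $h_0/\|\phi^\dagger\|_1$, with a flow of least mass. The result $\phi'$ is feasible and puts mass at least $h_0$ on the actions of $\pi^\dagger$. First-order optimality gives $\sum\phi'/\phi\le SA$, hence $\phi\ge\phi'/(SA)$. Therefore $\|\phi\|_1\le2SA\sum_s\phi(s,\pi^\dagger(s))$. Until the first time-out it follows that
$$\|\mu\|_1\le2SA\sum\nolimits_s\mu(s,\pi^\dagger(s))\le2S^2Ae^\Phi.$$
Lem. 4 applies, so no attempt takes more than $H$ steps outside $G$.

**Bound on the cost.** Non-clean steps lie in at most $n_d+m$ attempts, each of length at most $H+O(\kappa S^4W\tilde T)$. With Lem. 6 and 7, the cost up to time $\bar T$ is at most $KV^\star(s_0)$ plus the claimed bound.

Dividing this cost by $c_{\min}$ bounds the number of steps. Let $\iota=L/C_0$ and $x=1+S/(m+1)$. The logarithm of this number is $O(\iota+x\log L)$. Moreover,
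$$x\log L=x\log x+x\log(\iota/x)+x\log C_0\le(2+\log C_0)\iota.$$
For large $C_0$, all $K$ episodes therefore end before $\bar T$. ∎

## 5. Role of the Assumptions

**Deterministic policies.** A learner restricted to deterministic policies, such as UC-SSP or EB-SSP, needs $S(A-1)$ interruptions just to terminate almost surely when $D\ge S$. Take a chain in which one action per state advances and the others loop. Declare each newly tried action to be a loop, unless it is the last candidate at its state. An attempt is stuck as soon as it meets a loop, and reaching the goal requires $S(A-1)$ declarations. There are finitely many chains, so one of them defeats any smaller budget with positive probability. Randomization thus saves a factor of order $A$.

**Few actions.** Thm. 2(a) needs some relation between $A$ and $m$. If $m\ge A^S$, one can run each deterministic policy for $O(DS\log(AD))$ steps and then play uniformly. For fixed $S$ and $A$, the expected time is $O(D\log D)$.

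## 6. Conclusion and Extensions

We have characterized the trade-off between interruptions and the time to reach the goal. The budget affects the minimax regret only through its additive term, up to logarithms. We did not optimize the polynomial factors, and the constants in the exact-exponent bounds are exponential in $S$. Open directions include *(1)* the exact exponent when $A<2+\lceil1/\alpha\rceil$, and *(2)* the trade-off with unknown $D$ or zero costs.

## A. Proof of Lem. 1

(a) Each $X$ is a sum of indicators with compensator $\bar X$. Hence $\exp(\pm\epsilon(X-\bar X)-\epsilon^2\bar X)$ are supermartingales. By Ville's inequality and $L\le\epsilon^2\kappa$, the probability that (2) ever fails for $X$ is at most $2e^{-L}$. There are at most $3(K+m)S^2A$ counts.

Inequality (2) implies $\bar X\le\theta\max\{X,\kappa\}$, which gives $p_e\le q_e$ on hidden edges. Applied when $X=\kappa$, it gives $n_ep_e/\kappa\in[1/\theta,\theta]$.

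(b) Replace $q_e$ by $\tilde p_e$ on the revealed edges of the model. Let $t\le T$ be the expected hitting time under $\tilde p$, extended by $0$ at both sinks. On hidden edges, $-q_et(s)\le\tilde p_e(t(s')-t(s))$. So $t$ has drift at most $-1$ in the modified model, whose absorption times are therefore at most $T$. Apply Prop. 1.

(c) Rates never increase, and an edge into a state keeps its rate once revealed. Thus $\operatorname{div}\mu(s)$ can only decrease between refreshes, and $r\ge0$. Since $\operatorname{div}\mu(\mathcal S)\ge0$, we have $r(\mathcal S)\le2S^2A$. By (b), $\|\phi^\dagger\|_1\le4S^2AD$. Its balance equations are $\operatorname{div}\phi^\dagger=r$.

(d) A nonempty set $U\subseteq\mathcal S$ closed under $\pi_\mu$ would have $\operatorname{div}\mu(U)\le0$. So $\pi_\mu$ is absorbed almost surely, and its balance equations have a unique solution. Hence $\mu$ is its occupation measure from mass $2SA\ge1$ at every state. ∎

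## B. Proof of Lem. 2 and 3

*Proof of Lem. 2.* Write $U=U_i$ and $F_e=\mu_eq_e$. Let $\nu_e$ count the traversals of $e$ in the attempt. For an edge with tail $s\notin G$, we have $\rho(s)F_e=\nu(s)\pi(a|s)q_e$. By (2), compatibility and regularity:

- a hidden edge with tail in $U$ has $\rho(s)F_e\le2\theta\kappa$;
- a revealed edge leaving $U$ has $\rho(s)F_e\le\frac\theta{1-\epsilon}(\nu_e+\epsilon\kappa)$;
- a revealed edge entering $U$ from outside $G$ has $\nu_e\le(1+\epsilon)\theta\rho_{i+1}F_e+\epsilon\kappa$;
- any other edge entering $U$ in the true MDP has $\nu_e\le\kappa$.

The trajectory leaves $U$ at most once more than it enters it. Therefore
$$\sum_{\mathrm{Out}(U)}\rho(s)F_e\le\ell_i\sum_{\mathrm{In}(U)}F_e+3\kappa S^2A .$$
Divide by $\ell_i\ge2\kappa S$ and substitute
$$\sum_{\mathrm{In}(U)}F_e=\sum_{\mathrm{Out}(U)}F_e+r(U)-2SA|U|.$$
The last term absorbs the error, which is at most $\frac32SA$. This gives the upper bound.

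Every summand in the lemma is positive. The set $\mathrm{Out}(U)$ is nonempty because $\pi^\dagger$ is absorbed in the model. ∎

*Proof of Lem. 3.* We have $H=\sum_{s\notin G}\nu(s)\le\rho_1\|\mu\|_1$. Dropping nonpositive terms from a telescoping sum gives
$$d:=\sum_id_i\ge\log\frac{\rho_1}{2\kappa S\theta^{3S}}\ge Y.$$

By Lem. 2, $\sum w\le\sum_i\omega_i$. First-order optimality in (1), in the direction of $\phi^\dagger$, gives
$$\sum w\,\phi^\dagger/\phi\le\sum w\le\sum\nolimits_i\omega_i,$$
where the first sum runs over pairs with $w\phi^\dagger>0$. On these pairs $\phi>0$. Let $x_s=\phi(s,\pi^\dagger(s))/\mu(s,\pi^\dagger(s))$. Expanding $w$,
$$\sum_i\omega_i\sum_{e\in \mathrm{Out}(U_i):\,\phi^\dagger_e>0}\frac{\phi^\dagger_eq_e}{r(U_i)}\cdot\frac{\rho(s)/\ell_i-1}{x_s}\le\sum_i\omega_i .$$
For each $i$, the coefficients $\phi^\dagger_eq_e/r(U_i)$ sum to at least $1$, because $\operatorname{div}\phi^\dagger(U_i)=r(U_i)$. Let $y_i$ be the smallest of the ratios $(\rho(s)/\ell_i-1)/x_s$ in the inner sum, attained at $s(i)\in U_i$. Then
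$$\sum\nolimits_i\omega_iy_i\le\sum\nolimits_i\omega_i .$$

The intervals $I_i=(\log\ell_i,\log\rho_i]$ are disjoint and have total length $d$. We cover most of their union by the intervals
$$I'_s=[\log\rho(s)-\log(1+2x_s),\ \log\rho(s)].$$
For $s=s(i)$, we have $\rho(s)\ge\rho_i$ and $\rho(s)/\ell_i=1+y_ix_s$. If $y_i\le2$, then $I_i\subseteq I'_s$. Otherwise,
$$|I_i\setminus I'_s|\le\min\{d_i,\log(y_i/2)\}\le\omega_iy_i/2 .$$
Summing, and using $\sum_i\omega_i\le\min\{d,S\}$,
$$d\le\sum\nolimits_s\log(1+2x_s)+\tfrac12\min\{d,S\}.$$
The increase of $\Phi$ is $\Gamma=\sum_s\log(1+x_s)$, and the first sum is at most $\min\{2\Gamma,\ \Gamma+S\log2\}$. Hence $d\le4\Gamma$ and $d\le\Gamma+S\log4$. ∎

## C. Proof of Thm. 2

We use a combination lock with states $0,\dots,S-1$, start $0$ and goal $S$. Let $\eta=S/D$. A *key* is an action that advances one state with probability $\eta$ and otherwise stays. A *decoy* returns to $0$ with some probability and otherwise stays. Every state has a key, so the SSP-diameter is $D$ and $\mathsf T_m\ge D$.

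**Part (a).** Put $z_j=j\alpha$, and write $\{z\}$ for the fractional part of $z$. Each label
$$z\in\{0,\dots,S-2\}\cup\{z_0,\dots,z_m\}$$
denotes one decoy at state $\lfloor z\rfloor+1$, with return probability $\eta^{\{z\}}$. All other actions are keys. A state has at most $1+\lceil1/\alpha\rceil\le A-1$ labels. An instance assigns an action to each label, so there are at most $A^{S+m}$ instances.

We simulate the learner for $T$ steps and assign labels lazily. When attempt $j\in\{0,\dots,m\}$ begins, we take the labels in $[z_j,z_{j+1})$ in increasing order. Each is given to the unassigned action of its state that the new policy makes most likely. Let $s^-=\lfloor z_j\rfloor+1$ and $s^+=\lfloor z_{j+1}\rfloor+1$. Below $s^+$ all labels are now placed, so the remaining actions there are keys.

At each step we draw $\xi$ uniformly in $[0,1]$, and the chosen action moves if $\xi$ is at most its moving probability. The simulation stops with an *alarm* in either of two cases:

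- $z_{j+1}$ is an integer and $s^+$ is entered;
- a step from $s^+$ has $\xi\le\eta^{\{z_{j+1}\}}$.

In every completion of the assignment, the unassigned actions at $s^+$ move with probability at most $\eta^{\{z_{j+1}\}}$. Until an alarm, the simulation therefore agrees with every completion, does not pass $s^+$, and does not reach the goal. In particular, attempt $j$ starts at or below $s^-$.

Let $X_s$ be the expected number of steps taken from $s$ in attempt $j$, including an alarm step. At $s^-$, a most likely action is a decoy with label at most $z_j$. So each step there returns to $0$ with probability at least $\eta^{\{z_j\}}/A$. Returns exceed arrivals by at most one, which gives
$$X_{s^-}\le A\eta^{-\{z_j\}}(\eta T+1).$$
For $s^-<s<z_{j+1}+1$, a most likely action is a decoy that always returns, so $X_s\le A\eta X_{s-1}$.

The alarm probability is at most $\eta X_{s^+-1}$ if $z_{j+1}$ is an integer, and $\eta^{\{z_{j+1}\}}X_{s^+}$ otherwise. In both cases it is at most $A^S\eta^\alpha(\eta T+1)$.

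If $4(m+1)A^S\eta^\alpha>1$, the claim follows from $\mathsf T_m\ge D$. Otherwise take
$$T=\Big\lfloor\frac{\eta^{-1-\alpha}}{4(m+1)A^S}\Big\rfloor.$$
With probability at least $1/2$, no attempt raises an alarm. On that event, some instance driven by the same randomness keeps the learner from the goal for $T$ steps. By a union bound, one fixed instance does so with probability at least $\frac12A^{-S-m}$. Its expected episode length is at least $\frac12A^{-S-m}(T+1)$.

**Part (b).** We adapt the layer-by-layer argument of Huang et al. (2022) and Zhang et al. (2022). Give each state one independent, uniformly random key, and let all other actions always return to $0$. Put $n=\lfloor\frac S{4(m+1)}-\frac12\rfloor$ and $T=\lfloor\eta^{-n}/S\rfloor$. The claim is trivial unless $n\ge1$.

Let $f$ be the furthest state visited when an attempt begins. Given the history, the keys beyond $f$ are still independent and uniform. Call $s>f$ *hard* if its key is played with probability at most $1/2$, or if $s\ge S$. States are hard independently, each with probability at least $1/2$. So the $n$-th hard state $y$ satisfies $\mathbb E[y-f]\le2n$.

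An arrival at a hard state below $S$ advances before returning with probability at most $\eta$. Hence the attempt passes $y$ within $T$ steps with probability at most $T\eta^n$. Up to time $T$, it increases $f$ by at most $2n+ST\eta^n\le2n+1$ in expectation.

Since $(m+1)(2n+1)\le S/2$, the goal is reached by time $T$ with probability at most $1/2$. Thus $\mathsf T_m\ge\eta^{-n}/(2S)$. ∎

## D. Proof of Lem. 5

Let $\mathcal G_\mu$, $\tilde{\mathcal G}$ and $\mathcal G$ be the generators of $\pi_\mu$, $\tilde\pi$ and $\pi$ in the model.

**The set $G$.** Let $v(s)$ be the probability that $\pi_\mu$ is absorbed at $g$. One of the $S+1$ intervals $(j\gamma,(j+1)\gamma)\subset[0,1]$ contains no value of $v$. Write it as $(\vartheta,\vartheta+\gamma)$, and put $G=\{s\in\mathcal S:v(s)\ge\vartheta+\gamma\}$. Optional stopping gives two facts about $\pi_\mu$.

- From $s\in G$, it reaches $g$ without first leaving $G$ with a probability $u(s)\ge v(s)-\vartheta\ge\gamma$.
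- From $s\in\mathcal S\setminus G$, it reaches $\partial$ before $G\cup\{g\}$ with probability at least $1-\vartheta/(\vartheta+\gamma)\ge\gamma$.

**The policy.** Let $t\le W$ be the mean exit time of $\pi_\mu$ from $G$, and let $\sigma=\gamma/(4W)$. Set $o=u/2-\sigma t$ on $G$, $o(g)=1/2$, and $o=0$ elsewhere. On $G$ we have $o\in[\gamma/4,1/2]$ and $\mathcal G_\mu o=\sigma$.

Let $f$ be the value of the following optimal stopping problem under $\tilde\pi$. Stopping at $s\in G$ pays $o(s)$, leaving $G$ through $g$ pays $1$, and any other exit pays $0$. Then $o\le f\le1$ everywhere. Moreover $\tilde{\mathcal G}f\le0$ on $G$, with equality on $R:=\{s\in G:f(s)>o(s)\}$.

On $G\setminus R$ we have $f=o$, so $\mathcal G_\mu f\ge\sigma$. We can therefore choose $\zeta(s)\in[0,1]$, zero on $R$ and one outside $G$, such that $\pi=\zeta\pi_\mu+(1-\zeta)\tilde\pi$ satisfies $\mathcal Gf=0$ on $G$.

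**Exit time.** Put $\chi=\sum_{y\in G}(f-f(y))_+\in[0,S]$. By convexity, each summand has nonnegative drift on $G$. At $s\in G\setminus R$, the summand $y=s$ has drift at least $\zeta\mathcal G_\mu f\ge\zeta\sigma$. Hence $\mathcal G\chi\ge\zeta\sigma$ on $G$.

Let $\tilde t\le\tilde T$ be the mean absorption time of $\tilde\pi$. Total rates are at most $2S$, so $\mathcal G\tilde t\le-1+\zeta(1+2S\tilde T)$. The nonnegative function
$$\tilde t+(1+2S\tilde T)(S-\chi)/\sigma$$
thus has drift at most $-1$ on $G$. The mean exit time is $O(S^3W\tilde T)$.

**Exit probabilities.** Since $\mathcal Gf=0$, the policy $\pi$ leaves $G$ through $g$ with probability $f\ge\gamma/4$. This proves (a). On $G\setminus R$ we have $f\le1/2$, so $\pi$ reaches $\partial$ or $\mathcal S\setminus G$ with probability at least $1/2$. The second fact above then gives (b). ∎

## E. Proof of Lem. 6

Rescale costs so that $B=1$. At a pair $(s,a)$, write $\nabla f=p_{s,a}f-f(s)$, and let $\mathbb V(f)$ be the variance of $f$ under $p_{s,a}$. Define
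$$\psi=2V^\star-(V^\star)^2,\qquad \bar V=V^\star+\lambda\psi\in[0,2].$$
Then $\mathbb V(\bar V)\le(1+2\lambda)^2\mathbb V(V^\star)\le2\mathbb V(V^\star)$. The Bellman equation gives $-\nabla V^\star\le c$, with equality for an optimal action. The map $x\mapsto2x-x^2$ is increasing and $2$-Lipschitz on $[0,1]$. Hence every action satisfies
$$-\nabla\bar V\le c+\lambda(2c+\mathbb V(V^\star)),\qquad \mathbb V(V^\star)\le\nabla(V^\star)^2+2c, \tag{3}$$
and an optimal action satisfies $-\nabla\bar V\ge c+\lambda\mathbb V(V^\star)$.

Apply Bernstein's inequality with a union bound over pairs and sample sizes up to $\bar T$. Except with probability $O(S^2Ae^{-L/2})$,
$$|(\hat p-p)f|\le\sqrt{2\mathbb V(f)L/N^+}+2L/N^+$$
holds for $f=\bar V$ and for all state indicators. In particular, $|(\hat p-p)\bar V|\le\lambda\mathbb V(V^\star)+\beta/N^+$.

**Quasi-optimism.** Since $p$ is compatible, an optimal action shows that $\mathcal L\bar V\le\bar V$. The operator $\mathcal L$ is monotone and continuous, and $\mathcal L0\ge0$. So value iteration converges to a fixed point $V$ with $0\le V\le\bar V$.

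Under $\tilde\pi$, we have $V\ge c+\tilde pV$ for some compatible $\tilde p$. The hitting times of $\tilde\pi$ under $\tilde p$ are thus at most $2B/c_{\min}$ in the original units. Lem. 1(b,d) gives the first claim.

**One step.** Let $Z=\bar V-V\in[0,2]$. The indicator bounds and Cauchy–Schwarz, applied to $Z-pZ$, give
$$|(\hat p-p)Z|\le\mathbb V(Z)/16+12(S+1)L/N^+.$$
Put $b=(2\beta+12(S+1)L)/N^+$. The greedy action has $V(s)\ge c+\hat pV-\beta/N^+$, so
$$c+\nabla V\le\xi:=b+\lambda\mathbb V(V^\star)+\mathbb V(Z)/16. \tag{4}$$
By (3) and (4),
$$\mathbb V(Z)\le\nabla Z^2+4(-\nabla Z)_+\le\nabla Z^2+4\lambda(2c+\mathbb V(V^\star))+4\xi. \tag{5}$$

**Summation.** Let $\Sigma_c,\Sigma_\star,\Sigma_Z,\Sigma_b$ be the sums of $c,\mathbb V(V^\star),\mathbb V(Z),b$ over clean steps. These steps form an initial segment of each episode, on which $V$ is fixed and $\tilde\pi$ is played.

We use Freedman's inequality in the following form. With probability at least $1-e^{-L}$, a martingale with increments bounded by $1/y$ stays below $y$ times its total conditional variance plus $L/y$. Telescoping, and taking $y=1/8$, $1/64$ and $\lambda$ respectively, we obtain
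$$\sum\nabla(V^\star)^2\le n_d+\Sigma_\star/2+O(L),\qquad \sum\nabla Z^2\le4n_d+\Sigma_Z/4+O(L),$$
$$-\sum\nabla V\le K(V^\star(s_0)+\lambda)+\lambda(4\Sigma_\star+2\Sigma_Z)+L/\lambda .$$
Then (3) gives $\Sigma_\star=O(\Sigma_c+n_d+L)$, and (5) gives $\Sigma_Z=O(\lambda\Sigma_c+\Sigma_b+n_d+L)$. Substituting into (4), and taking $\lambda_0$ small enough,
$$\Sigma_c\le KV^\star(s_0)+O(\lambda K+\Sigma_b+n_d+L/\lambda).$$
While an epoch is fresh, running counts are at most $2N^+$. So $\sum1/N^+=O(SAL)$ and $\Sigma_b=O(SAL^2/\lambda+S^2AL^2)$. The choice of $\lambda$ concludes the proof. ∎

## F. Proof of Lem. 7

Condition on the start of an epoch in which $p$ is compatible and Lem. 5 applies. Let $M^\circ$ be the model with $p_e$ in place of $q_e$ on revealed edges. By Prop. 1, Lem. 5 holds in $M^\circ$ up to a factor $2$. The chain $M^\circ$ is the true process run with a unit-rate Poisson clock, killed on hidden edges and at the additional rates $q_e-p_e$.

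**Time in $G$.** Let $T_G=O(S^3W\tilde T)$ bound the mean exit time from $G$ in $M^\circ$. It also bounds the mean number of true steps until that exit. By Markov's inequality, from any state of $G$, the true process reaches $g$ within $16T_G/\gamma$ steps, without first leaving $G$, with probability at least $\gamma/16$.

Split the time an attempt spends in $G$ into blocks that end on leaving $G$ or after $\lceil16T_G/\gamma\rceil$ steps. Except with probability $e^{-L}$, there are at most $\lceil16L/\gamma\rceil\le\kappa$ blocks. This proves the first two claims.

**Departures from $R$.** Let $h$ be the probability that $\pi$ is absorbed at $\partial$ in $M^\circ$. Then $h\ge\gamma/4$ on $\mathcal S\setminus R$ and $h(g)=0$. Since $h$ is harmonic in $M^\circ$, its expected decrease in one true step from $s$ is
$$\sum_{e=(s,a,s')\text{ hidden}}\pi(a|s)\big[q_e(1-h(s))+p_e(h(s)-h(s'))\big]\le\sum_a\pi(a|s)\frac{2\kappa S}{N^+(s,a)} .$$
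Over the fresh steps of an epoch, $\sum1/N^+\le SA$.

Let $n$ count the episodes of the epoch that visit $\mathcal S\setminus R$ and finish while it is fresh. Sum the decreases of $h$ over the fresh steps from each episode's first visit to $\mathcal S\setminus R$ onwards. The sum is at least $n\gamma/4-1$, and its expectation is at most $2\kappa S^2A$. Hence $\mathbb E[n]=O(\kappa S^3A)$.

The same bound holds conditionally at the start of every episode of the epoch. Iterating Markov's inequality gives $n=O(\kappa S^3AL)$, except with probability $e^{-L}$. At most one further episode starting in the epoch contributes to $n_d$. A union bound over the $K+m$ attempts and the $J$ epochs completes the proof. ∎
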